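# Optimal Link Functions and the Minimax Φ-Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax Φ-regret, with its exact leading constant, for every finite set Φ of action transformations, and we show that regret matching attains it. Regret is measured on the agent's mixed strategies. The answer is a differential inequality for a positive function $h$ on the mixtures of Φ. At each mixture, $h$ times the curvature of $h$ must dominate a squared seminorm determined by a fixed point of that mixture. Concave solutions give the optimal coefficient of $\sqrt T$ when the horizon $T$ is known, and convex solutions give it when the horizon is unknown. In the second case a single link function, which does not consult the time, is asymptotically optimal among all learning algorithms. We deduce that not knowing the horizon costs a factor of at most 2, and that 2 is sharp. We also treat the regret of played actions against adaptive opponents. For every set of pure transformations containing the constant ones, the Natarajan dimension determines this regret at all horizons, up to a factor $O(\sqrt{\ln n})$ with $n$ actions.

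## 1 Introduction

This paper finds the best link function for a given set of transformations, and shows that asymptotically no learning algorithm of any kind does better.

In an online decision problem, an agent repeatedly chooses among finitely many actions while the rewards change arbitrarily. Its Φ-regret [Greenwald and Jafari, 2003] is the most it could have gained by applying one transformation $\phi\in\Phi$ to all of its choices. A regret-matching algorithm passes its vector of regrets through a link function, uses the result to mix the transformations, and plays a fixed point of the mixture. Building on Blackwell [1956], Hart and Mas-Colell [2001], and Cesa-Bianchi and Lugosi [2003], Greenwald, Li, and Marks [2006] bounded the regret of polynomial and exponential links for arbitrary finite Φ. They tuned both families, found that neither bound dominates the other, and proposed studying other links.

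Three questions remain. How small can Φ-regret be? Which link is best? Is anything lost by using regret matching at all? Theorem 2 answers all three for long horizons, with no assumption on the finite set Φ. The main step starts from an arbitrary learning algorithm and extracts a smooth function from which an equally good link can be built.

For general Φ, earlier work gives upper bounds in terms of external regret over Φ [Gordon et al., 2008], sequential complexity [Rakhlin et al., 2011], or sparsity and priors [Lu et al., 2025, Hait et al., 2025]. Such bounds need not be tight. For example, the set of all permutations is very large, yet uniform play has zero regret against it. Nearly matching lower bounds are known for particular sets, notably for swap regret [Blum and Mansour, 2007, Ito, 2020, Dagan et al., 2024, Peng and Rubinstein, 2024].

The closest results concern external regret. Srebro et al. [2011] showed that mirror descent with a suitable regularizer is nearly optimal. Cover [1965] found the fixed-horizon constant for two actions, and Drenska and Kohn [2020] described it by a partial differential equation for any number of actions. Harvey et al. [2020] found the unknown-horizon constant for two actions. To our knowledge, neither constant had been characterized for general Φ.

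Our concave inequality has precedents in repeated games with incomplete information. Mertens and Zamir [1976] met the equation $hh''=-1$ there, and De Meyer [1996] obtained the $\sqrt T$ term for a class of games, assuming that a related equation has a regular solution. We assume no regularity. Fixed points may be non-unique and may vary discontinuously with the mixture.

## 2 Regret Analysis

### 2.1 Online Decision Problem

Let $A$ be a set of $n$ actions. A *reward schedule* is a sequence $r_t\in[0,1]^A$. In round $t$ the agent chooses $q_t\in\Delta(A)$, plays $a_t\sim q_t$, and then observes $r_t$.

### 2.2 Transformations

A *transformation* is a map $\phi:A\to\Delta(A)$, extended linearly by $[\phi]q=\sum_a q(a)\phi(a)$. Fix a finite set Φ of $m\ge2$ transformations. Let $P=\Delta(\Phi)$, with vertices $e_\phi$. For $w\in\mathbb R^\Phi$ and $q\in\mathbb R^A$, define

$$N(w,q)=\tfrac12\Big\|\sum_\phi w_\phi\,([\phi]q-q)\Big\|_1 .$$

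This is a seminorm in each argument, and $N(w,q)\le\|w\|_1\|q\|_1$.

For $p\ge0$, let $\mathrm{Fix}(p)=\{q\in\Delta(A):N(p,q)=0\}$. For $p\in P$, these are the fixed points of $\sum_\phi p_\phi[\phi]$. The set $\mathrm{Fix}(p)$ is nonempty and convex, and its graph is closed. If $q\in\mathrm{Fix}(p)$, then $N(p',q)=N(p'-p,q)$ for every $p'$.

### 2.3 Regret

Put $\rho^\phi(q,r)=r\cdot([\phi]q-q)$. The entries of $[\phi]q-q$ sum to zero, so

$$\max_{r\in[0,1]^A}w\cdot\rho(q,r)=N(w,q).\tag{1}$$

The *regret vector* is $R_t=\sum_{s\le t}\rho(q_s,r_s)$. The minimax regret is

$$V_T=\inf_{\text{algorithms}}\ \sup_{\text{schedules}}\ \mathbb E\max_\phi R_T^\phi .$$

Greenwald et al. [2006] use the *played* regret $\hat R_t=\sum_{s\le t}\rho(\delta_{a_s},r_s)$, to which we return in Section 6.2.

On a fixed schedule, $\mathbb Eq_t$ depends only on $r_1,\dots,r_{t-1}$. The algorithm that chooses $\mathbb Eq_t$ has regret vector $\mathbb ER_t=\mathbb E\hat R_t$. By Jensen's inequality, it suffices to prove lower bounds for such *deterministic* algorithms, and these lower bounds also apply to played regret.

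### 2.4 Certificates

Derivatives of functions on $P$ are taken along *tangent* vectors $v$, those with $\sum_\phi v_\phi=0$. They are required to be continuous up to the boundary.

**Definition 1 (Certificate)** *A twice continuously differentiable $h:P\to(0,\infty)$ is a* $\pm$-certificate *if, for every $p\in P$, there is $q(p)\in\mathrm{Fix}(p)$ such that*

$$\pm\,h(p)\,\nabla^2h(p)[v,v]\ \ge\ N(v,q(p))^2\quad\text{for all tangent }v.$$

*Let $\kappa_\pm(\Phi)$ be the infimum of $\max_Ph$ over all $\pm$-certificates.*

Thus $+$-certificates are convex and $-$-certificates are concave. Optimizing over the length of $v$ shows that the condition is equivalent to

$$\tfrac12h(p)\pm\tfrac12\nabla^2h(p)[v,v]\ \ge\ N(v,q(p))\quad\text{for all tangent }v.\tag{2}$$

In this form it is convex in the pair $(h,q)$, so $\kappa_\pm$ are values of convex programs. Certificates of both signs exist, for example $m(2\pm\|p\|_2^2)$.

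**Theorem 2 (Main Theorem)** *For every finite $A$ and Φ, the following hold.*

*(a) The limit of $V_T/\sqrt T$ exists and equals $\kappa_-(\Phi)$. It is attained by regret matching with links that depend on $T$.*

*(b) There is one link function, depending only on Φ, and a regret-matching algorithm for it such that*

$$\max_\phi R_t^\phi\le(\kappa_+(\Phi)+o(1))\sqrt t$$

*uniformly over schedules. Conversely, for every learning algorithm and every $a<\kappa_+(\Phi)$, some schedule gives $\limsup_t\mathbb E\max_\phi R^\phi_t/\sqrt t\ge a$.*

Section 4 proves the upper bounds and Section 5 the lower bounds. The upper bounds hold for every sequence of rewards, so they also hold against adaptive opponents.

## 3 General Bounding Theorem

Given a link function $f:\mathbb R^\Phi\to P$, a *regret-matching algorithm* chooses $q_t\in\mathrm{Fix}(f(R_{t-1}))$. In our algorithms, the choice among several fixed points is also a function of $R_{t-1}$ alone.

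The Gordon triples of Greenwald et al. [2006] control a potential along every possible regret increment. We control it only along increments that the chosen fixed point can produce.

**Definition 3 (Ladder)** *Let $I=[0,T]$ or $[0,\infty)$. A* ladder *is a jointly continuous family $H_s:P\to[0,\infty)$, $s\in I$, nondecreasing in $s$ and continuously differentiable in $p$, with the following property. Whenever $s,s+1\in I$ and $p\in P$, there is $q(s,p)\in\mathrm{Fix}(p)$ such that*

$$H_{s+1}(p')\ \ge\ H_s(p)+\nabla H_s(p)\cdot(p'-p)+N(p',q(s,p))\quad\text{for all }p'\in P.\tag{3}$$

A ladder defines a potential and a link:

$$s(x)=\min\{s\in I:\ p\cdot x\le H_s(p)\text{ for all }p\in P\},\qquad f(x)\in\arg\max_{p\in P}\{p\cdot x-H_{s(x)}(p)\}.$$

Where no such $s$ exists, $f$ is arbitrary. The sublevel sets of the potential are convex. When $s(x)>0$, the vector $f(x)$ is an outer normal to the sublevel set through $x$. At regret vector $x$, the algorithm chooses $q(s(x),f(x))$.

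**Theorem 4** *This regret-matching algorithm guarantees $R^\phi_t\le H_t(e_\phi)$ for all $\phi$, all integers $t\in I$, and all schedules.*

**Proof** We show by induction that $s(R_t)\le t$. This holds for $t=0$, because $H_0\ge0$. Suppose it holds for $t$, with $t+1\in I$. Write $x=R_t$, $s=s(x)$, $p=f(x)$ and $q=q(s,p)$. For every $p'\in P$,

$$\begin{aligned}
p'\cdot R_{t+1}&\le p\cdot x+(p'-p)\cdot x+N(p',q)\\
&\le H_s(p)+\nabla H_s(p)\cdot(p'-p)+N(p',q)\\
&\le H_{s+1}(p').
\end{aligned}$$

The first line uses (1). The second uses the definition of $s$ and first-order optimality of $p$. The third is (3). Hence $s(R_{t+1})\le s+1$. The bound follows by evaluating at $e_\phi$ and using monotonicity in $s$. ■

## 4 Link Functions from Certificates

Write $D_k(p',p)=k(p')-k(p)-\nabla k(p)\cdot(p'-p)$.

**Lemma 5** *Let $h$ be a $\pm$-certificate, let $\epsilon>0$, and put $k=h+\epsilon(2\pm\|p\|_2^2)$. There is $z_0\ge1$ such that, for all $z\ge z_0$ and $p,p'\in P$,*

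$$N(p',q(p))\ \le\ \pm\sqrt z\,D_k(p',p)+\frac{k(p')-\epsilon/2}{2\sqrt z}.\tag{4}$$

**Proof** Let $v=p'-p$. By uniform continuity of $h$ and its Hessian, there is $v_0>0$ such that $\|v\|_2\le v_0$ implies

$$\pm D_k(p',p)\ge\pm\tfrac12\nabla^2h(p)[v,v],\qquad k(p')-\epsilon/2\ge h(p).$$

In this case, apply (2) to $\sqrt z\,v$ and divide by $\sqrt z$.

If $\|v\|_2>v_0$, convexity of $\pm h$ gives $\pm D_k\ge\epsilon v_0^2$. The right side of (4) then exceeds 1 for large $z$, while the left side is at most 1. ■

### 4.1 Known Horizon

**Proof of the upper bound in Theorem 2(a)** Apply Lemma 5 to a $-$-certificate $h$, and let $K=\max k$. For $s\in[0,T]$, define

$$H_s=K\sqrt{T+z_0}-\sqrt{T+z_0-s}\;k .$$

This family is nonnegative and nondecreasing. With $z=T+z_0-s$,

$$H_{s+1}(p')-H_s(p)-\nabla H_s(p)\cdot(p'-p)=-\sqrt z\,D_k(p',p)+(\sqrt z-\sqrt{z-1})\,k(p').$$

Since $\sqrt z-\sqrt{z-1}\ge1/(2\sqrt z)$, inequality (4) gives (3). Theorem 4 yields $V_T\le(\max h+2\epsilon)\sqrt{T+z_0}$. Therefore $\limsup V_T/\sqrt T\le\kappa_-$. ■

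### 4.2 Unknown Horizon

**Proof of the upper bound in Theorem 2(b)** Apply Lemma 5 to a $+$-certificate, and enlarge $z_0$ so that $z_0\ge\max k/\epsilon$. We have $\sqrt{z+1}-\sqrt z\ge\frac1{2\sqrt z}-\frac1{8z^{3/2}}$. So for $z\ge z_0$, inequality (4) gives

$$\sqrt{z+1}\,k(p')\ \ge\ \sqrt z\,\big(k(p)+\nabla k(p)\cdot(p'-p)\big)+N(p',q(p))+\frac{\epsilon}{8\sqrt z}.\tag{5}$$

Thus $H_s=\sqrt{s+z_0}\,k$ is a ladder, and the regret is at most $(\max h+3\epsilon)\sqrt{t+z_0}$ at all times.

To attain $\kappa_+$ itself, we move slowly through better and better certificates. For $j\ge1$, let $\epsilon_j=2^{-j}$, and choose a certificate with maximum at most $\kappa_++\epsilon_j$. We obtain functions $k_j$ that satisfy (5) with $\epsilon_j$ for $z\ge z_j$, and

$$2\epsilon_j\le k_j\le\kappa_++4\epsilon_j\le C:=\kappa_++2 .$$

For real $j\ge1$, interpolate linearly both the functions $k_j$ and their fixed points. By convexity, (5) then holds for $k_j$ with $\epsilon_{\lceil j\rceil}$, provided that $z\ge z_i$ for all $i\le\lceil j\rceil$.

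Choose a continuous, piecewise smooth, nondecreasing function $j(z)$ with $j(z_1)=1$ that meets this proviso and satisfies

$$j'(z)\le\frac{\epsilon_{\lceil j(z)\rceil}}{12Cz}.$$

Because $\int dz/z$ diverges, we can also arrange that $j(z)\to\infty$.

Replacing $k_{j(z)}$ by $k_{j(z+1)}$ on the left of (5) loses at most $\sqrt{z+1}\,\epsilon_{\lceil j(z)\rceil}/(12z)$. The last term of (5) covers this loss. The bound on $j'$ also makes $\sqrt z\,k_{j(z)}$ increasing in $z$. Hence $H_s=\sqrt{s+z_1}\,k_{j(s+z_1)}$ is a ladder with $H_t\le(\kappa_++o(1))\sqrt t$. Apply Theorem 4. ■

For a single certificate, the link has a simple form. Let

$$G(x)=\max_{p\in P}\frac{p\cdot x}{k(p)}.$$

Once $G(x)\ge\sqrt{z_0}$, the link is the maximizing $p$, which is proportional to $\nabla G(x)$. So gradients of convex homogeneous potentials come arbitrarily close to the optimal constant.

## 5 Certificates from Algorithms

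The following lemma turns any algorithm into a smooth function. Smoothness at the boundary of $P$, where fixed points can jump, is what makes the estimate in Lemma 5 uniform.

**Lemma 6 (Extraction)** *Let $\beta:[0,1]\to[0,\infty)$ be continuous. Suppose that, for infinitely many $T$, some deterministic algorithm guarantees*

$$\max_\phi R^\phi_t\le\sqrt T\,(\beta(t/T)+o(1))$$

*uniformly over $t\le T$ and over schedules. Let $0<b<1$ and $\epsilon>0$. Then there is a function $u(\tau,p)$ on $[0,b]\times P$ with these properties:*

1. *$u$, $\partial_\tau u$, $\nabla u$ and $\nabla^2u$ are continuous, where $\nabla$ acts on $p$.*
2. *$0<u(\tau,p)\le\beta(\tau)+\epsilon$.*
3. *For every $(\tau,p)$ there is $q\in\mathrm{Fix}(p)$ with*

$$\partial_\tau u+\tfrac12\nabla^2u[v,v]\ge N(v,q)\quad\text{for all tangent }v.\tag{6}$$

**Proof** See appendix.

We will average such points $q$ over parameters. In each case the admissible points form nonempty compact sets with a closed graph, so they can be chosen measurably.

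**Proof of the lower bound in Theorem 2(b)** Suppose a deterministic algorithm has $\limsup_t\max_\phi R_t^\phi/\sqrt t<a$ on every schedule. We show that $\kappa_+\le a$.

There is a finite sequence of rewards, say of length $t_0$, all of whose proper extensions satisfy $\max_\phi R^\phi_t\le a\sqrt t$. Otherwise, repeated extension would build one schedule with infinitely many violations. Run the algorithm as if it had already seen this sequence. Its regret is then at most $a\sqrt{t+t_0}+t_0$ at every time $t$. So Lemma 6 applies with $\beta(\tau)=a\sqrt\tau$.

Fix small $\xi,\tau_0>0$, and take $b=1/2$ and $\epsilon=\xi\sqrt{\tau_0}$. Put $h_\tau=u(\tau,\cdot)/\sqrt\tau$. Then $0<h_\tau\le a+\xi$ for $\tau\ge\tau_0$. Apply (6) to $v/\sqrt\tau$ and multiply by $\sqrt\tau$:

$$\tfrac12h_\tau+\tau\,\partial_\tau h_\tau+\tfrac12\nabla^2h_\tau[v,v]\ge N(v,q).$$

Average over $[\tau_0,1/2]$ with the probability measure $d\tau/(\ell\tau)$, where $\ell=\ln(1/(2\tau_0))$. The middle term averages to $(h_{1/2}-h_{\tau_0})/\ell\le(a+\xi)/\ell$. Both $N(v,\cdot)$ and $\mathrm{Fix}(p)$ are convex. Hence the average of $h_\tau$, plus $2(a+\xi)/\ell$, satisfies (2) with the plus sign.

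It follows that $\kappa_+\le(a+\xi)(1+2/\ell)$. Let $\xi,\tau_0\to0$. ■

**Proof of the lower bound in Theorem 2(a)** Let $c=\liminf V_T/\sqrt T$. A guarantee at time $T$ also holds at all earlier times, because the remaining rewards may be zero. So Lemma 6 applies with $\beta\equiv c$.

For $0<s\le b$, put $h_s=(c+2\epsilon-u(b-s,\cdot))/\sqrt s$. Then $\epsilon/\sqrt s\le h_s\le(c+2\epsilon)/\sqrt s$. Rescaling (6) as before gives

$$\tfrac12h_s+s\,\partial_sh_s-\tfrac12\nabla^2h_s[v,v]\ge N(v,q).\tag{7}$$

This time we take a soft minimum over $s$. For $\lambda>0$, define

$$Z_\lambda(p)=\int_0^be^{-\lambda h_s(p)}\,\frac{ds}s,\qquad h^\lambda=-\frac1\lambda\ln Z_\lambda .$$

Let $\langle\cdot\rangle$ denote the mean under the probability measure $e^{-\lambda h_s(p)}ds/(sZ_\lambda(p))$. The lower bound on $h_s$ justifies differentiating under the integral. We obtain

$$\nabla^2h^\lambda\preceq\langle\nabla^2h_s\rangle,\qquad
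\langle s\,\partial_sh_s\rangle=-\frac{e^{-\lambda h_b}}{\lambda Z_\lambda}\le0,\qquad
\langle h_s\rangle\le2h^\lambda-h^{\lambda/2}.$$

The first holds because the difference is $\lambda$ times a covariance matrix. The second is direct integration. The third follows from convexity of $\ln Z_\lambda$ in $\lambda$.

As $\lambda\to\infty$, $h^\lambda$ converges uniformly on $P$ to $\min_sh_s$. For one direction, use $Z_\lambda\le e^{-(\lambda-1)\min_sh_s}Z_1$. For the other, integrate near a minimizer. The minimizers are bounded away from $s=0$, so $h_s(p)$ is uniformly continuous near them.

For large $\lambda$ we therefore have $\langle h_s\rangle\le h^\lambda+\epsilon$. Taking the mean of (7) shows that $h^\lambda+\epsilon$ satisfies (2) with the minus sign. Hence $\kappa_-\le(c+2\epsilon)/\sqrt b+2\epsilon$. Let $\epsilon\to0$ and $b\to1$. This completes the proof of Theorem 2. ■

## 6 Bounds for Specific Settings

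As a check, consider external regret with two actions. Here $P=[0,1]$, and Definition 1 reads $\pm hh''\ge1$.

- The solution of $hh''=-1$ that vanishes at both ends is the Gaussian isoperimetric function. Its maximum is Cover's constant $1/\sqrt{2\pi}$.
- The symmetric solutions of $hh''=1$ have maxima $\big(2\sqrt2\,e^{-y^2}\int_0^ye^{x^2}dx\big)^{-1}$, for $y>0$. The least of these is $0.6534\ldots$, the constant of Harvey et al. [2020].

### 6.1 The Price of an Unknown Horizon

Call a twice continuously differentiable $\Psi:P\to\mathbb R$ a *regularizer* if each $p$ has some $q\in\mathrm{Fix}(p)$ with $\nabla^2\Psi(p)[v,v]\ge N(v,q)^2$ for all tangent $v$. Let $D(\Phi)$ be the infimum of $\max\Psi-\min\Psi$ over regularizers.

**Theorem 7** *For every Φ,*

$$\sqrt D\le\kappa_-\le\sqrt{2D},\qquad \kappa_-\le\kappa_+\le2\sqrt D\le2\kappa_- .$$

*These constants vanish if and only if the members of Φ have a common fixed point. The factor 2 in $\kappa_+\le2\kappa_-$ cannot be reduced, even for $|\Phi|=2$.*

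**Proof** If $h$ is a $-$-certificate with maximum $c$, then $-ch$ is a regularizer with range at most $c^2$. Conversely, let Ψ be a regularizer with $0\le\Psi<D'$. Then $\sqrt{2(D'-\Psi)}$ is a $-$-certificate, and $\sqrt{D'}+\Psi/\sqrt{D'}$ is a $+$-certificate. Theorem 2 gives $\kappa_-\le\kappa_+$.

A common fixed point has zero regret. If there is none, then $c_0=\min_q\max_\phi N(e_\phi,q)>0$. Taking $v=e_\phi-p$ shows that the Hessian of any regularizer has trace at least $c_0^2/2$ everywhere. Its mean over a sphere inscribed in $P$ then exceeds its value at the center by a fixed positive amount. Hence $D>0$.

For sharpness, take actions $o,g_1,\dots,g_{2j},y_0,y_1$ and a small $\delta>0$. Define $\Phi=\{\phi,\psi\}$ as follows.

- From $o$, both maps go to $g_1$ with probability $\delta$, and otherwise stay.
- From $g_i$, the map $\phi$ advances if $i$ is odd, and $\psi$ advances if $i$ is even. The other map goes to $o$. Advancing leads to $g_{i+1}$, or to $y_0$ when $i=2j$.
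- From $y_0$ or $y_1$, both maps go to $o$ with probability $\delta$. Otherwise $\phi$ goes to $y_0$ and $\psi$ goes to $y_1$.

Let $p\in[0,1]$ be the weight of $\phi$, and put $\theta=(p(1-p))^j$. The fixed point $q$ is unique, since $o$ is reachable from every action. On average, a cycle of the chain spends $1/\delta$ steps at $o$, at most $2j$ steps on the $g_i$, and $\theta/\delta$ steps on $\{y_0,y_1\}$. Thus the continuous function $w(p)=\frac12\|[\phi]q-[\psi]q\|_1$ tends uniformly to $\theta/(1+\theta)$ as $\delta\to0$. Definition 1 reads $\pm hh''\ge w^2$.

Let $W=\int_0^1w^2$. Given a small $\xi>0$, choose $j$ and then $\delta$ so that $J=[\frac12-\xi,\frac12+\xi]$ carries all but a fraction $\xi^2$ of this integral.

Let $h$ be a $+$-certificate with maximum $a$, and let $y=\max_Jh$. Convexity gives $h(\frac12)\ge y-2\xi a$. Therefore

$$a\ \ge\ \frac{h(0)+h(1)}2=h(\tfrac12)+\frac12\int_0^1\min(p,1-p)\,h''\,dp\ \ge\ y-2\xi a+\frac{(1-2\xi)(1-\xi^2)W}{4y}.$$

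Minimizing over $y$ yields $\kappa_+\ge(1-O(\xi))\sqrt W$.

Next let $c=\sqrt W/2$. Choose a continuous $\gamma:[0,1]\to[\xi c,c]$ that equals $c$ on $J$ and equals $\xi c$ when $|p-\frac12|\ge2\xi$. Solve $-h''=w^2/\gamma$ with $h(0)=h(1)=9\xi c$.

The Green's function $\min(p,p')(1-\max(p,p'))$ is at least $(\frac12-2\xi)^2$ when both points are within $2\xi$ of $\frac12$. In that range,

$$h\ge9\xi c+(1-4\xi)^2(1-\xi^2)c\ge c.$$

So $h\ge\gamma$ everywhere, and $h$ is a $-$-certificate. The Green's function is at most $\frac14$, so $\kappa_-\le\max h\le(1+10\xi)\sqrt W/2$. Hence $\kappa_+/\kappa_-\ge2-O(\xi)$. ■

### 6.2 Played Actions and Adaptive Opponents

Let $\hat V_T$ be the minimax value of $\mathbb E\max_\phi\hat R_T^\phi$ when $r_t$ may depend on $a_1,\dots,a_{t-1}$. Suppose that Φ consists of maps $A\to A$.

The *Natarajan dimension* of Φ is the largest size $d$ of a set $S\subseteq A$ with the following property. There are labels $y_0(a)\ne y_1(a)$, for $a\in S$, such that each of the $2^d$ choices of labels is realized on $S$ by a member of Φ. Natarajan's lemma [1989] gives $m\le n^{3d}$.

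**Theorem 8** *There is a universal $c>0$ such that, if $n\ge2$ and Φ contains all constant maps, then for every $T$,*

$$c\min\{T,\sqrt{dT}\}\ \le\ \hat V_T\ \le\ \min\{T,\sqrt{6dT\ln n}\}.$$

*The upper bound is achieved by exponential regret matching.*

**Proof** The tuned exponential link has expected played regret at most $\sqrt{2T\ln m}$ [Greenwald et al., 2006, Theorem 15]. That proof conditions on the past, so it covers adaptive opponents.

For the lower bound we retire overused actions, as Blum and Mansour [2007] and Ito [2020] do for swap regret. Shrinking $S$ if necessary, assume $d\le T$. Put $Q=\lceil2T/d\rceil\le3T/d$ and $\epsilon=\sqrt{d/T}/100$. Call an action *open* if it lies in $S$ and has been played fewer than $Q$ times. Let

$$r_t(x)=\tfrac12+\epsilon\,\mathbf 1[x\text{ is open}]+\tfrac14\xi_t(x),$$

where the $\xi_t(x)$ are independent random signs. Let $L$ count the rounds in which the played action is not open. Note that $\mathbb E\sum_t\xi_t(a_t)=0$.

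At least $d/2$ actions stay open throughout. The average of $\sum_t\xi_t(x)$ over these actions is at least $-\frac2d\sum_{x\in S}|\sum_t\xi_t(x)|$, whose mean is at least $-2\sqrt T$. So the constant maps give expected regret at least

$$\epsilon\,\mathbb EL-\sqrt T/2.\tag{8}$$

For $a\in S$, let $Y_a$ be the sum of $\xi_t(y_1(a))-\xi_t(y_0(a))$ over the $Q_a\le Q$ rounds in which $a$ is played while open. This martingale has symmetric increments with second moment 2 and fourth moment 8. Hence $\mathbb EY_a^2=2\,\mathbb EQ_a$ and $\mathbb EY_a^4\le(12Q+4)\mathbb EY_a^2\le16Q\,\mathbb EY_a^2$. Hölder's inequality gives $\mathbb E|Y_a|\ge\mathbb EQ_a/(2\sqrt Q)$.

Fix one member of Φ for each choice of labels, and select the member whose labels follow the signs of the $Y_a$. Its expected regret has three parts.

- The noise in the open rounds contributes $\frac18\sum_a\mathbb E|Y_a|$.
- For a fixed member $\phi$, let $M$ be the sum of $\xi_t(\phi(a_t))$ over the other rounds. Then $\mathbb Ee^{-\lambda M-\lambda^2L/2}\le1$ for every $\lambda>0$. Summing over the $2^d$ members, applying Jensen's inequality, and optimizing $\lambda$ shows that the noise in these rounds contributes at least $-\frac14\sqrt{2d\,\mathbb EL}$.
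- The bonus for open actions contributes at least $-\epsilon T$.

The expected regret is therefore at least

$$\frac{T-\mathbb EL}{16\sqrt Q}-\frac14\sqrt{2d\,\mathbb EL}-\epsilon T.$$

If $\mathbb EL\le T/1000$, this is at least $\sqrt{dT}/100$. Otherwise (8) applies. In both cases the expected regret is at least $10^{-5}\sqrt{dT}-\sqrt T/2$. Independent fair rewards also give $\hat V_T\ge c_1\sqrt T$ for a universal $c_1>0$. A positive combination of the last two bounds proves the theorem. ■

### 6.3 Summary of Bounds

| Regret | Horizon | Sets Φ | Optimal value | Link |
|---|---|---|---|---|
| Mixed strategies | known | all finite | $(\kappa_-+o(1))\sqrt T$ | Section 4.1 |
| Mixed strategies | unknown | all finite | $(\kappa_++o(1))\sqrt t$ | Section 4.2 |
| Played actions, adaptive opponent | known | pure, with all constant maps | $\min\{T,\sqrt{dT}\}$, up to $O(\sqrt{\ln n})$ | exponential |

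Table 1: Optimal regret and the links that achieve it.

## 7 Future Work

Theorem 2 fixes Φ and lets time grow. It gives no rate for the $o(1)$ terms, and swap regret is known to behave differently at short horizons [Dagan et al., 2024, Peng and Rubinstein, 2024]. We also give no efficient method for computing certificates. Finally, for played actions on fixed schedules, Theorem 2 supplies a lower bound and Theorem 8 an upper bound. We have not determined the value in that setting for general Φ.

## Appendix

We write $p\circ z$ for the coordinatewise product. The first lemma is a standard entrywise perturbation bound [O'Cinneide, 1993]. Its uniformity in $p$ is the reason we smooth multiplicatively.

**Lemma 9** *Let $p>0$, $0<\sigma<1$ and $z\in[1-\sigma,1]^\Phi$. Every point of $\mathrm{Fix}(p\circ z)$ is within $\ell_1$-distance $2n\sigma$ of $\mathrm{Fix}(p)$.*

**Proof** The set $\mathrm{Fix}(p)$ consists of the stationary distributions of the chain with rates $\sum_\phi p_\phi\,\phi(a)(a')$, for $a\ne a'$. Passing to $p\circ z$ multiplies each rate by a factor in $[1-\sigma,1]$, so the closed classes do not change.

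By the Markov chain tree theorem, the stationary probabilities on a closed class are proportional to sums of products of fewer than $n$ rates. Each new probability is therefore at least $(1-\sigma)^n$ times the old one, and the two distributions are within $2n\sigma$. Now mix the classes with the same weights. ■

**Proof of Lemma 6**

*Step 1: a one-round inequality.* Fix one of the horizons $T$ and its algorithm. For $0\le t\le T$, let $B_t(p)$ be the supremum of $p\cdot R_t$ over all schedules. This is a finite convex function on $\mathbb R^\Phi$. For $p\ge0$,

$$0\le B_t(p)\le\sqrt T\,(\beta(t/T)+o(1))\,\|p\|_1 .\tag{9}$$

We claim that for every $t\ge1$ and $p$, there is $q_t(p)\in\Delta(A)$ such that, for all $w\in\mathbb R^\Phi$,

$$\tfrac12\big[B_t(p+w)+B_t(p-w)\big]-B_{t-1}(p)\ \ge\ \max\{N(p,q_t(p)),\,N(w,q_t(p))\}.\tag{10}$$

Choose rewards for the first $t-1$ rounds with $p\cdot R_{t-1}\ge B_{t-1}(p)-\xi$. Let $q$ be the algorithm's next strategy. By (1),

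$$B_t(p\pm w)\ge(p\pm w)\cdot R_{t-1}+N(p\pm w,q).$$

Average these two inequalities and use the triangle inequality. Then let $\xi\to0$ along a sequence on which $q$ converges. This proves (10). Taking $w=0$ gives

$$N(p,q_t(p))\le B_t(p)-B_{t-1}(p).\tag{11}$$

*Step 2: smoothing and a limit.* Fix a small $\eta\in(0,1)$, and then $0<\sigma\le\eta/(3n)$ with $b+\sigma<1$. Let $\chi$ be a smooth probability density supported in $[0,\sigma]$. Let $Z$ have independent coordinates, each $1-Z_\phi$ having density $\chi$. For $\tau\in[0,b]$ and $p\ge0$, put

$$g_T(\tau,p)=T^{-3/2}\sum_t\chi(t/T-\tau)\,B_t(p),\qquad u_T(\tau,p)=\mathbb E\,g_T(\tau,p\circ Z).$$

The functions $g_T$ are convex in $p$. By (9), they and their first two $\tau$-derivatives are $O(\|p\|_1)$, uniformly in $T$. A subsequence therefore converges locally uniformly on $\{p>0\}$ to a function $g$.

A convex function on the open orthant that is bounded on bounded sets extends continuously to the closed orthant [Rockafellar, 1970, Theorem 10.3]. Extend each $g(\tau,\cdot)$ in this way. The bound on first derivatives in $\tau$ makes $g$ jointly continuous. The bound on second derivatives makes difference quotients in $\tau$ converge uniformly on bounded sets. Hence $\partial_\tau g$ exists and is jointly continuous, and $\partial_\t{\tau} g_T$, the $\tau$-derivative of $g_T$, converges to it for $p>0$.

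Define $u_0(\tau,p)=\mathbb E\,g(\tau,p\circ Z)$. If $p_\phi>0$, then $p_\phi Z_\phi$ has density $\chi(1-y/p_\phi)/p_\phi$, so derivatives in $p_\phi$ can be placed on this density. We obtain three facts.

- The functions $u_0$ and $\partial_\tau u_0$ are continuous for $p\ge0$, and $0\le u_0\le\|p\|_1\max_{[\tau,\tau+\sigma]}\beta$.
- For each $J\subseteq\Phi$, the derivatives of $u_0$ in the coordinates $J$ are continuous wherever those coordinates are positive, even if other coordinates vanish.
- For $p>0$, we have $\partial_\tau u_T\to\partial_\tau u_0$ and $\nabla^2u_T\to\nabla^2u_0$.

*Step 3: the inequality in the interior.* Fix $\tau$, $p>0$ and $v\in\mathbb R^\Phi$. Write $\tilde B_t(p)=\mathbb EB_t(p\circ Z)$. By (9), its third derivatives near $p$ are $O(\sqrt T)$. Apply (10) at $p\circ Z$ with $w=(v\circ Z)/\sqrt T$. Taking expectations and expanding gives

$$\tilde B_t(p)-\tilde B_{t-1}(p)+\frac{\nabla^2\tilde B_t(p)[v,v]}{2T}+O(T^{-1})\ \ge\ \frac{\mathbb EN(v,q_t(p\circ Z))-\sigma\|v\|_1}{\sqrt T}.$$

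Multiply by $T^{-1/2}\chi(t/T-\tau)$ and sum over $t$. Summation by parts turns the left side into $\partial_\tau u_T+\frac12\nabla^2u_T[v,v]+o(1)$.

The weights $\chi(t/T-\tau)/T$ sum to $1+o(1)$. Draw $t$ in proportion to them, independently of $Z$, and let $\nu_T$ be the law of $(Z,q_t(p\circ Z))$. This law does not depend on $v$. The right side becomes

$$\int N(v,q)\,d\nu_T-\sigma\|v\|_1+o(1).$$

By (11) and telescoping,

$$\int N(p\circ z,q)\,d\nu_T=O(\tilde B_T(p)/T)=O(T^{-1/2}).$$

Any weak limit point $\nu$ is therefore supported on pairs with $q\in\mathrm{Fix}(p\circ z)$. By Lemma 9 and convexity, the mean of $q$ under $\nu$ is within $2n\sigma$ of some $q^*\in\mathrm{Fix}(p)$. Jensen's inequality and $(2n+1)\sigma\le\eta$ now give

$$\partial_\tau u_0+\tfrac12\nabla^2u_0[v,v]\ \ge\ N(v,q^*)-\eta\|v\|_1\quad\text{for all }v\in\mathbb R^\Phi.\tag{12}$$

*Step 4: the boundary.* The Hessian of $u_0$ may be unbounded near the boundary. Near each face we replace $u_0$ by its restriction to that face. We join the pieces by a regularized maximum, in the manner of Richberg [1968].

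For $J\subseteq\Phi$, let $p_J$ denote $p$ with the coordinates outside $J$ set to zero. On $[0,b]\times P$, define

$$F_J(\tau,p)=u_0(\tau,p_J)+(m-|J|)\eta-K_{|J|}\sum_{\phi\notin J}p_\phi ,$$

with constants $0<K_0\le\dots\le K_m$ to be chosen. Call $J$ *active* at a point if $F_J\ge\max_{J'}F_{J'}-\eta/2$ there.

Let $J$ be active, with $|J|=j$. Comparing it with $F_\Phi=u_0\ge0$ gives

$$\|p-p_J\|_1\le C/K_j,\qquad C=\max\beta+(m+1)\eta.\tag{13}$$

For $\phi\in J$, comparing it with $F_{J\setminus\{\phi\}}$ gives $\omega(p_\phi)+K_{j-1}p_\phi\ge\eta/2$, where $\omega$ is a modulus of continuity of $u_0$ on $[0,b]\times[0,1]^\Phi$. Thus

$$p_\phi\ge\theta_j\quad\text{for all }\phi\in J,\tag{14}$$

where $\theta_j>0$ depends on $K_{j-1}$ but not on $K_j$.

Choose $K_0,K_1,\dots,K_m$ in this order. By uniform continuity on the compact set given by (14), we can make each $K_j$ so large that (13) and (14) imply the following:

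- $p_\phi\le\eta/2$ for every $\phi\notin J$;
- the values of $\partial_\tau u_0$ at $p$ and $p_J$ differ by at most $\eta$;
- the $J\times J$ Hessian blocks of $u_0$ at $p$ and $p_J$ differ by at most $\eta$ in operator norm.

Write $\mathcal D=\partial_\tau+\frac12\nabla^2[v,v]$. Let $p>0$, and let $J$ be active. Apply (12) to $v_J$, and use $N(v_J,q^*)\ge N(v,q^*)-\|v-v_J\|_1$. This gives

$$\mathcal DF_J\ \ge\ N(v,q^*)-\Big(\eta+\tfrac\eta2\|v\|_2^2+\eta\|v_J\|_1+\|v-v_J\|_1\Big).\tag{15}$$

The point $q^*$ is the same for every active $J$.

To cancel the error in (15), let $\zeta(y)=\eta(y^2+e^{-2y/\eta})$, and put

$$E(\tau,p)=(m+1)\eta\tau+\sum_\phi\zeta(p_\phi).$$

We have $\zeta''-\eta\ge\eta$ everywhere, and $\zeta''-\eta\ge1/\eta$ on $[0,\eta/2]$. So $\eta+\frac12(\zeta''(p_\phi)-\eta)v_\phi^2$ is at least $\eta|v_\phi|$ for every $\phi$, and at least $|v_\phi|$ for $\phi\notin J$. Summing over $\phi$ shows that $\mathcal DE$ is at least the bracket in (15).

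Finally, let the $Y_J$ be independent, with a smooth density supported in $[0,\eta/2]$. Define

$$F=\mathbb E\max_J(F_J+Y_J),\qquad u=F+E .$$

As a function of the numbers $F_J$, the quantity $F$ is smooth and convex. Its gradient is a probability vector supported on the active sets, and it is locally independent of the inactive ones. By (14), each active $F_J$ has the required continuous derivatives near the point in question. Hence $u$ has property 1 on all of $[0,b]\times P$.

By the chain rule and convexity, $\mathcal DF$ is at least a convex combination of the $\mathcal DF_J$ over active $J$. Therefore $\mathcal Du\ge N(v,q^*)$ when $p>0$. At a boundary point, approach from the interior and take a convergent subsequence of the points $q^*$. This proves property 3.

For property 2, note that $u\ge F_\Phi+E>0$ and $u\le\max_{[\tau,\tau+\sigma]}\beta+(4m+2)\eta$. The last expression is at most $\beta(\tau)+\epsilon$ if $\eta$ was chosen small enough. ■
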